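# A short proof of convergence for distributed bargaining in exchange networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Richert and Cortés introduced continuous-time dynamics by which the agents of an exchange network choose partners and negotiate a Nash bargaining outcome. We give an elementary proof of their convergence theorem under their hypothesis that the linear relaxation of maximum weight matching has a unique solution, which is integral. The conference statement needs two corrections: a sign, and the rule that selects partners from slack variables, which can fail at ties. With the sign corrected, we prove convergence to a Nash outcome from every initial condition when partners are selected, or ties are broken, by the multipliers. For the original rule we prove it whenever the edges of zero limiting slack form a matching, a condition that the original conclusion itself requires. The proof uses only linear programming duality and calculus.**

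## I. Introduction

In an exchange network, each edge carries a value that its endpoints may divide, and each agent may trade with one neighbor. An outcome is stable if no agent or pair of agents would rather leave it. It is balanced if partners gain equally over their best alternatives, and Nash if it has both properties. The main result of Richert and Cortés [1, Theorem IV.6] is that a cascade of two local dynamics reaches a Nash outcome. The first solves a linear program to find the matching, and the second balances the allocations.

Three facts lie behind this result: the first dynamics converge, the second converge, and the balanced limit is stable. We prove each from scratch by a short argument.

*Literature review.* The paper [1] contains no proofs. Its authors analyze the linear programming dynamics, which are of Arrow–Hurwicz–Uzawa type [2], in [3]. They embed them in a differential inclusion with an exact penalty and apply a set-valued invariance principle. A more direct treatment [4] uses an invariance principle for Carathéodory solutions. The journal version [5] of [1] studies the balancing dynamics through an auxiliary Filippov system for the balancing errors and a nonsmooth Lyapunov function. It also reads the matching from the multipliers rather than the slacks, and we take that idea from it.

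Nash outcomes on networks are due to Rochford [6] and to Kleinberg and Tardos [7]. The work closest to our balancing argument is that of Azar et al. [8]. They treat discrete updates of one edge at a time, with allocations clipped to a bounded set. Their potential sorts all vertex and edge slacks and weights them by powers of two. Arguments based on sorted excesses go back to the transfer schemes of Stearns [9] and their continuous versions [10], [11]. Bayati et al. [12] instead use theorems on nonexpansive maps, for different discrete-time dynamics.

That balance implies stability, on a matching that supports a stable outcome, is [8, Proposition 5]. The proof there explores alternating paths, sorts the resulting subgraphs into six types, and constructs heavier fractional matchings. Driessen [13] proved the related inclusion of the kernel in the core for bipartite networks. Our proof uses a two-stage extremal choice, a device familiar from uniqueness proofs for random-turn games [14]. Such games were linked to bargaining in [15].

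*Statement of contributions.* The contribution is a simpler proof, in three steps.

1. For the linear program, adding the augmented Lagrangian to the usual squared distance shows that the velocity is square integrable. This replaces the invariance principle.
2. For balancing, we apply the powers-of-two weighting to the agents' surpluses alone. The resulting potential is bounded above by symmetry, and its growth controls the length of the trajectory. No fixed point theorem or prior bound on the trajectory is needed.
3. For stability, we compare the balanced limit with the stable allocation that the first dynamics have already produced. Examining one agent replaces the alternating path analysis.

Theorem IV.6 assembles these steps, assuming that the matching relaxation has a unique solution and that it is integral. The statement printed in [1] is false without two corrections, as Remarks IV.3 and IV.7 show. We prove the corrected statement for all initial conditions. With only the sign corrected, we prove the printed conclusion for every trajectory along which its "matching" is in fact a matching.

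## II. Preliminaries

Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the given equation almost everywhere. For $a\in\mathbb R$ and $z\ge0$, let $[a]^+_z=a$ if $z>0$, and let $[a]_0^+=\max\{0,a\}$.

### A. Linear programming duality

Consider the program

$$\min\{c^Tx : Ax=b,\ x\ge0\}.\tag{1}$$

We call $(x,y)$ a *KKT pair* if

$$Ax=b,\qquad x\ge0,\qquad c+A^Ty\ge0,\qquad x^T(c+A^Ty)=0.\tag{2}$$

We use the duality theorem [16, Chapter 7] in the following form. If (1) is feasible and bounded below, then a KKT pair exists. In any KKT pair, $x$ solves (1) and $y$ solves the dual program $\max\{-b^Ty: c+A^Ty\ge0\}$.

### B. Graphs

Throughout, $\mathcal G=(\mathcal V,\mathcal E,w)$ is a simple undirected graph with $\mathcal V=\{1,\dots,n\}$ and edge weights $w_{ij}\ge0$. The neighbors of $i$ form the set $\mathcal N_i$. A *matching* is a set of pairwise disjoint edges. Given a matching, $i'$ denotes the partner of $i$. For an unmatched agent we put $i'=i$ and $w_{ii}=0$, so that $i\mapsto i'$ is an involution of $\mathcal V$.

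## III. Distributed linear programming

Write $r=Ax-b$ and $F=-c-A^T(y+r)$. The saddle-point dynamics of [1] evolve on the set $x\ge0$ according to

$$\dot x_i=[F_i]^+_{x_i},\qquad \dot y=r.\tag{3}$$

**Proposition III.1 (Convergence of the saddle-point dynamics).** *If (1) is feasible and bounded below, then every trajectory of (3) converges to a KKT pair.*

*Proof.* At almost every time, each index $i$ satisfies either $\dot x_i=F_i$ or $x_i=\dot x_i=0>F_i$. Hence

$$\dot x\ge F,\qquad x^T(\dot x-F)=0,\qquad \dot x^T(\dot x-F)=0.\tag{4}$$

Let $(x_*,y_*)$ be any KKT pair, and put

$$F_*=-c-A^Ty_*,\qquad V=\tfrac12\|x-x_*\|^2+\tfrac12\|y-y_*\|^2 .$$

By (4), $(x-x_*)^T(\dot x-F)\le0$. By (2), $(x-x_*)^TF_*\le0$. Since $A(x-x_*)=r$, it follows that

$$(x-x_*)^T\dot x\le(x-x_*)^T(F-F_*)=-r^T(y-y_*+r).$$

Adding $(y-y_*)^T\dot y$ gives

$$\dot V\le-\|r\|^2.\tag{5}$$

In particular, the trajectory is bounded.

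The function $L=c^Tx+y^Tr+\frac12\|r\|^2$ has $\nabla_xL=-F$ and $\nabla_yL=r$. Thus $\dot L=-\|\dot x\|^2+\|r\|^2$ by (4), and

$$\frac{d}{dt}(L+2V)\le-\|\dot x\|^2-\|r\|^2 .$$

As $L+2V$ is bounded along the trajectory, $\|\dot x\|^2+\|r\|^2$ is integrable. We can therefore choose times $t_k\to\infty$, at which (4) holds, such that $\dot x(t_k)\to0$, $r(t_k)\to0$, and $(x(t_k),y(t_k))$ converges. By the first two relations in (4), the limit satisfies (2).

Now take this limit as $(x_*,y_*)$. Then $V$ is nonincreasing by (5), and $V(t_k)\to0$. Hence $V\to0$. ∎

The function $V$ and the final recentering step are standard, and both appear in [3].

**Remark III.2 (Notion of solution).** Equation (3) is a projected dynamical system with an affine field on a convex polyhedron. Such a system has a unique trajectory from each initial state [17, Chapter 2], although our proofs do not use this. The Filippov solutions of [3] allow $\dot x_i\in[F_i,\max\{0,F_i\}]$ when $x_i=0$. They are also covered: at a zero $t>0$ of the nonnegative function $x_i$, the derivative vanishes if it exists, so (3) holds almost everywhere. •

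## IV. Bargaining in exchange networks

Fix a matching $M$ and an allocation $\alpha\in\mathbb R^n$. We represent the option of staying alone by a fictitious agent $0$, with $\alpha_0=0$ and $w_{i0}=0$. The *alternatives* of $i\in\mathcal V$ are $K_i=(\mathcal N_i\setminus\{i'\})\cup\{0\}$, and the best of them pays

$$\mathtt{ba}_i(\alpha)=\max_{k\in K_i}(w_{ik}-\alpha_k).$$

The *surplus* $\sigma_i=\alpha_i-\mathtt{ba}_i$ and the *budget error* $g_i$ of agent $i$ are

$$\sigma_i(\alpha)=\min_{k\in K_i}(\alpha_i+\alpha_k-w_{ik}),\qquad g_i(\alpha)=\alpha_i+\alpha_{i'}-w_{ii'}.\tag{6}$$

In this notation the definitions of [1] read as follows.

**Definition IV.1 (Outcomes).** The pair $(M,\alpha)$ is an *outcome* if $g(\alpha)=0$. An outcome is *stable* if $\sigma(\alpha)\ge0$, that is, if $\alpha\ge0$ and $\alpha_i+\alpha_j\ge w_{ij}$ on every edge. It is *balanced* if $\sigma_i(\alpha)=\sigma_{i'}(\alpha)$ for all $i$. It is *Nash* if it is stable and balanced. •

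Call $k$ a *best alternative* of $i$ if it attains the minimum in (6). If $k\in K_i$ and $k\ne0$, then $i\in K_k$. Consequently,

$$k\ne0\text{ is a best alternative of }i\quad\Longrightarrow\quad\sigma_k\le\sigma_i.\tag{7}$$

This observation drives both Proposition IV.4 and Proposition IV.5.

### A. Distributed convergence to stable outcomes

The linear relaxation of maximum weight matching is

$$\max\Big\{\sum_{(i,j)\in\mathcal E}w_{ij}m_{ij}\ :\ m\ge0,\ \ \sum_{j\in\mathcal N_i}m_{ij}\le1\ \ \forall i\in\mathcal V\Big\}.\tag{8}$$

The hypothesis of [1, Theorem IV.6] is the following (see also Remark IV.8).

**(U)** *The program (8) has exactly one solution, and this solution is integral.*

Under (U), the solution is the indicator vector of a matching $M_*$, which is the unique maximum weight matching. Since weights are nonnegative, no matching strictly contains $M_*$.

The dual of (8), in the form (1), is

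$$\min\Big\{\sum_i\alpha^s_i\ :\ \alpha^s\ge0,\ s\ge0,\ \ \alpha^s_i+\alpha^s_j-s_{ij}=w_{ij}\ \ \forall(i,j)\in\mathcal E\Big\}.\tag{9}$$

Put $x=(\alpha^s,s)$, $y=\mu$ and $r_{ij}=\alpha^s_i+\alpha^s_j-s_{ij}-w_{ij}$. Then (3) becomes

$$\dot\alpha^s_i=\Big[-1-\sum_{j\in\mathcal N_i}(\mu_{ij}+r_{ij})\Big]^+_{\alpha^s_i},\qquad\dot s_{ij}=[\mu_{ij}+r_{ij}]^+_{s_{ij}},\qquad\dot\mu_{ij}=r_{ij}.\tag{10}$$

**Proposition IV.2 (Convergence to a stable outcome).** *Assume (U). Every trajectory of (10) converges to a point $(\bar\alpha,\bar s,\bar\mu)$. The vector $-\bar\mu$ is the indicator of $M_*$, the slack $\bar s$ vanishes on $M_*$, and $(M_*,\bar\alpha)$ is a stable outcome.*

*Proof.* The program (9) is feasible and bounded below by zero, so Proposition III.1 gives convergence to a KKT pair. The dual of (9) is (8) with $m=-\mu$. Hence $-\bar\mu$ is the indicator of $M_*$. The last condition in (2) is a vanishing sum of nonnegative terms, so

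$$\bar s_{ij}\bar\mu_{ij}=0,\qquad \bar\alpha_i\Big(1+\sum_{j\in\mathcal N_i}\bar\mu_{ij}\Big)=0 .$$

Thus $\bar s=0$ on $M_*$ and $\bar\alpha_i=0$ for unmatched $i$, which makes $(M_*,\bar\alpha)$ an outcome. Feasibility in (9) makes it stable. ∎

**Remark IV.3 (A sign).** The slack equation is printed in [1] with $-(\mu_{ij}+r_{ij})$ in place of $\mu_{ij}+r_{ij}$. This is a misprint, since the equation is derived there by substitution into (3). With the printed sign, a single edge of weight $w>0$ has the divergent trajectory $\alpha^s_1=\alpha^s_2=w/2+t$, $s=2t$, $\mu=-2$. •

### B. Distributed convergence to balanced outcomes

For a fixed matching $M$, the balancing dynamics of [1] are

$$\dot\alpha_i=\tfrac12\big(w_{ii'}+\mathtt{ba}_i(\alpha)-\mathtt{ba}_{i'}(\alpha)\big)-\alpha_i.\tag{11}$$

For an unmatched agent this reads $\dot\alpha_i=-\alpha_i$. The field is globally Lipschitz, so trajectories are unique, continuously differentiable, and defined for all time.

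**Proposition IV.4 (Convergence to a balanced outcome).** *For every matching $M$, every trajectory of (11) has finite length and converges to an allocation that forms a balanced outcome with $M$.*

*Proof.* Put $v_i=\frac12(\sigma_{i'}-\sigma_i)$. Then (11) reads $\dot\alpha=v-\frac12g$. Since $v_{i'}=-v_i$ and $g_{i'}=g_i$, we get $\dot g=-g$, so $g$ decays exponentially.

Call $p\in\mathbb R^n$ a *ranking* if its entries are $2^{-1},\dots,2^{-n}$ in some order, and define

$$\Phi(\alpha)=\min_{p\text{ a ranking}}\ \sum_i p_i\,\sigma_i(\alpha).$$

*Upper bound.* If $p$ is a ranking, then so is $(p_{i'})_{i\in\mathcal V}$. Using both, and $\sigma_i\le\alpha_i$, we obtain

$$2\Phi\le\sum_ip_i(\sigma_i+\sigma_{i'})\le\sum_ip_i(w_{ii'}+g_i)\le\|w\|_\infty+\|g\|_\infty .$$

Hence $\varphi(t)=\Phi(\alpha(t))$ is bounded above.

*Growth.* By (6), $\Phi$ is the minimum of the finitely many affine functions

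$$\ell_{p,k}(\alpha)=\sum_ip_i\big(\alpha_i+\alpha_{k(i)}-w_{i,k(i)}\big),$$

where $p$ is a ranking and $k(i)\in K_i$. So $\varphi$ is locally Lipschitz. Fix a time $t>0$ at which it is differentiable, and choose $(p,k)$ attaining the minimum at $\alpha(t)$. Each $k(i)$ is then a best alternative of $i$. Moreover, $\sigma_i<\sigma_j$ implies $p_i>p_j$, since otherwise exchanging the two weights would lower the sum. The function $\ell_{p,k}(\alpha(\cdot))-\varphi$ is nonnegative and vanishes at $t$, so its derivative there is zero. That is,

$$\dot\varphi=\sum_{j\in\mathcal V}C_j\dot\alpha_j,\qquad C_j=p_j+\sum_{i:\,k(i)=j}p_i .$$

Suppose that $v_j>0$, that is, $\sigma_j<\sigma_{j'}$. The agents whose weights make up $C_{j'}$ are distinct, because $k(i)\neq i$. By (7), each has surplus at least $\sigma_{j'}$, and hence weight less than $p_j$. All the weights less than $p_j$ add up to $p_j-2^{-n}$. Therefore $C_{j'}\le C_j-2^{-n}$, and

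$$(C_j-C_{j'})\,v_j\ge2^{-n}|v_j| .$$

Both sides are unchanged when $j$ and $j'$ are exchanged, so this inequality holds for every $j$. Since $\sum_jC_j\le2$, we conclude that

$$\dot\varphi=\tfrac12\sum_j(C_j-C_{j'})v_j-\tfrac12\sum_jC_jg_j\ \ge\ 2^{-n-1}\|v\|_1-\|g\|_\infty.\tag{12}$$

*Conclusion.* As $\varphi$ is bounded above and $g$ is integrable, (12) shows that $v$ is integrable on $[0,\infty)$. Then $\dot\alpha$ is integrable too, so $\alpha(t)$ converges. By continuity, $v(\alpha(t))$ and $g(\alpha(t))$ converge, and being integrable they tend to zero. The limit is thus a balanced outcome. ∎

### C. Distributed convergence to Nash outcomes

**Proposition IV.5 (Balance implies stability).** *Let $(M,\beta)$ be a stable outcome. Then every balanced outcome $(M,\alpha)$ on the same matching is stable.*

*Proof.* Put $d=\alpha-\beta$ and $d_0=0$. Both pairs are outcomes, so $d_{j'}=-d_j$ for all $j\in\mathcal V$. Let $S$ be the set of agents of least surplus under $\alpha$, and choose $i\in S$ with $d_i$ largest. By balance, $S$ is closed under $j\mapsto j'$, so $d_i\ge|d_j|$ for every $j\in S$.

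Let $k$ be a best alternative of $i$ under $\alpha$. By (7), $k\in S$ or $k=0$. In either case $d_i+d_k\ge0$, and therefore

$$\min_j\sigma_j(\alpha)=\sigma_i(\alpha)=(\beta_i+\beta_k-w_{ik})+(d_i+d_k)\ge\sigma_i(\beta)\ge0.\qquad∎$$

It remains to connect (10) to (11). At each time, agent $i$ gives a score to each neighbor $j$. It *names* the neighbor of strictly smallest score, and names nobody if there is no such neighbor. We consider three scores.

- *Slack rule:* $s_{ij}$. This is the rule of [1].
- *Multiplier rule:* $|1+\mu_{ij}|$. This follows the use of multipliers in [5].
- *Tie-broken rule:* the pair $(s_{ij},|1+\mu_{ij}|)$, ordered lexicographically. It agrees with the slack rule whenever that rule names someone.

The edges whose endpoints name each other form a matching $M(t)$. The second stage of the cascade is

$$\alpha^b\ \text{ follows (11) with }\ M=M(t).\tag{13}$$

Its right-hand side switches measurably among finitely many globally Lipschitz fields, so it has a unique trajectory on $[0,\infty)$ from each initial state. An agent needs only its own data, its neighbors' choices and its partner's best alternative. Thus (10) and (13) use only 2-hop information.

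**Theorem IV.6 (Convergence to a Nash outcome).** *Assume (U). Consider any trajectory of (10) and (13), starting from any $\alpha^s(0)\ge0$, $s(0)\ge0$, $\mu(0)\in\mathbb R^{|\mathcal E|}$ and $\alpha^b(0)\in\mathbb R^n$.*

*(i) The state $(\alpha^s,s,\mu)$ converges to a point $(\bar\alpha,\bar s,\bar\mu)$, and the edges with $\bar\mu_{ij}=-1$ form the maximum weight matching $M_*$.*

*(ii) Under the multiplier rule or the tie-broken rule, $M(t)=M_*$ for all large $t$, and $\alpha^b$ converges to a point $\alpha^N$ such that $(M_*,\alpha^N)$ is a Nash outcome.*

*(iii) If $Z=\{(i,j)\in\mathcal E:\bar s_{ij}=0\}$ is a matching, then $Z=M_*$, and the conclusions of (ii) also hold under the slack rule.*

*Proof.* Part (i) is contained in Proposition IV.2. For (ii) and (iii), we first check that every agent matched in $M_*$ names its partner at all large times.

- *Multiplier rule.* The scores tend to $0$ on $M_*$ and to $1$ elsewhere.
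- *Tie-broken rule.* On $M_*$ we have $\mu_{ij}+r_{ij}\to-1$, so by (10) the slack $s_{ij}$ reaches zero in finite time and stays there. The partner then has a least slack, and it eventually wins every tie by the previous case.
- *Slack rule.* The matching $Z$ contains $M_*$ by Proposition IV.2, so $Z=M_*$. The scores therefore tend to $0$ on $M_*$ and to positive limits elsewhere.

No matching strictly contains $M_*$, so every edge outside $M_*$ has a matched endpoint. At large times that endpoint names someone else. Hence $M(t)=M_*$ from some time $T$ on.

By Proposition IV.4, applied from the state $\alpha^b(T)$, the allocation $\alpha^b$ converges to a point $\alpha^N$ such that $(M_*,\alpha^N)$ is a balanced outcome. By Proposition IV.5 with $\beta=\bar\alpha$, this outcome is stable. ∎

**Remark IV.7 (The condition on $Z$ is necessary).** That $Z$ is a matching is part of the conclusion of [1, Theorem IV.6]. So, by (iii), that conclusion holds along a trajectory of (10) exactly when $Z$ is a matching.

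This can fail. Take the path $1,2,3$ with $w_{12}=2$ and $w_{23}=1$, which satisfies (U). The state

$$\alpha^s=(1,1,0),\qquad s_{12}=s_{23}=0,\qquad\mu_{12}=-1,\qquad\mu_{23}=0$$

is an equilibrium of (10) at which $Z$ contains both edges. Under the slack rule, agent 2 never names anyone. Hence $\alpha^b\to0$, which is not stable for any matching. When $Z$ is not a matching, we make no general claim about convergence of $\alpha^b$ under the slack rule. •

**Remark IV.8 (Meaning of uniqueness).** Hypothesis (U) cannot be weakened to say that exactly one of the solutions of (8) is integral. The triangle with $w_{12}=2$ and $w_{13}=w_{23}=1$ has this weaker property. Yet $\alpha^s=(1,1,0)$, $s=0$, $\mu=-(\frac12,\frac12,\frac12)$ is an equilibrium of (10) at which all scores tie under all three rules. •

## V. Conclusions and future work

Under (U), and with the two corrections above, the convergence theorem of [1] follows from two differential inequalities and one extremal choice. The bargaining part rests on a single fact about the network: an agent's best alternative never has a larger surplus than the agent itself. Two questions remain. One is whether the unmodified slack rule succeeds from almost every initial condition. The other is whether a potential of the same kind can avoid the factor $2^{-n}$ in (12).
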